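# Beyond summable asymptotic constants: a splitting algorithm with vanishing weights and Schu's iteration with a constant step

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cho, Li and Kang proved weak convergence, in Hilbert space, of an algorithm that averages forward-backward steps with a relaxed step of the $n$th power of an asymptotically strictly pseudocontractive mapping. They assumed $\sum(k_n-1)<\infty$. We extend their theorem to a range in which this series diverges. In that range the mapping is asymptotically nonexpansive with $k_n-1=O(n^{\sigma-1})$, $0<\sigma\le 1/10$, its relaxation parameter is constant up to $O(n^{-5\sigma})$, and the forward-backward weights are comparable, nonsummable and $O(n^{-10\sigma})$. The proof also shows that Schu's iteration with a constant step converges weakly, for every asymptotically nonexpansive mapping with a fixed point, if $\sum(k_n-1)^\rho<\infty$ for some $0<\rho<7/6$. An example shows that the decay of the forward-backward weights cannot be omitted.

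**MSC:** 47H05; 47H09; 47J25

**Keywords:** asymptotically nonexpansive mapping; modified Mann iteration; maximal monotone operator; inverse-strongly monotone mapping; weak convergence

## 1 Introduction

Many feasibility problems ask for a point that solves several monotone inclusions and is also fixed by a given mapping $S$. Splitting algorithms treat these requirements separately and average the results. When $S$ is nonexpansive only asymptotically, the $n$th step uses $S^n$, which may multiply squared distances by a factor $k_n>1$. The usual analysis multiplies these factors together, and so it needs $\sum(k_n-1)<\infty$. This excludes even $k_n=1+1/n$.

This paper studies the algorithm of Cho, Li and Kang [1] without that condition. The main observation is that, along a Mann sequence with a constant step, an asymptotically nonexpansive mapping cannot keep realizing its Lipschitz constants. If $k_n-1=O(n^{-s})$ with $s>6/7$, the accumulated expansion is controlled even when $\prod k_n=\infty$. The estimate survives the addition of forward-backward steps whose weights decay at a suitable power rate. It gives a weak convergence theorem that contains the one in [1] and needs neither compactness nor a bounded domain.

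Section 2 recalls earlier results and proves the key estimate. Section 3 contains the convergence theorem, its corollaries and the example.

## 2 Preliminaries

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $F(S)$ is the fixed point set of $S:C\to C$. The mapping $S$ is *asymptotically strictly pseudocontractive* with constant $\kappa\in[0,1)$ and sequence $\{k_n\}\subset[1,\infty)$, $k_n\to1$, if
$$\|S^nx-S^ny\|^2\le k_n\|x-y\|^2+\kappa\|(x-S^nx)-(y-S^ny)\|^2,\qquad x,y\in C,\ n\ge1 .$$
For $\kappa=0$ it is *asymptotically nonexpansive* [2]. A mapping $A:C\to H$ is *$\alpha$-inverse-strongly monotone*, where $\alpha>0$, if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ on $C$.

In [3], Schu studied the iteration
$$x_{n+1}=\beta_nx_n+(1-\beta_n)S^nx_n \tag{2.1}$$
for asymptotically nonexpansive mappings and proved weak convergence under $\sum(k_n-1)<\infty$. This hypothesis is retained in the extensions of Tan and Xu [4], Kim and Xu [5], and Sahu, Xu and Yao [6], and in the quantitative results of [7].

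In [1], Cho, Li and Kang considered
$$\begin{cases}x_1\in C,\qquad y_n=\beta_nx_n+(1-\beta_n)S^nx_n,\\[2pt] x_{n+1}=\alpha_{n,1}y_n+\sum_{m=2}^N\alpha_{n,m}(I+r_{n,m}B_m)^{-1}(x_n-r_{n,m}A_mx_n),\end{cases}\tag{2.2}$$
where $A_m$ is $\alpha_m$-inverse-strongly monotone, $B_m$ is maximal monotone, and the weights sum to one. They obtained weak convergence to a common solution when
$$\alpha_{n,m}\ge a>0,\qquad \kappa\le\beta_n\le b<1,\qquad 0<c\le r_{n,m}\le d<2\alpha_m,\qquad \sum(k_n-1)<\infty .$$
Their statement lists the first bound only for $m\ge2$, but their derivation of (3.6) also uses it for $m=1$. We read their theorem with this bound included.

The results known to us that avoid summability either add a structural hypothesis or change the algorithm. Bose [8] assumes asymptotic regularity and treats Picard iterates. Fukhar-ud-din and Takahashi [9] state a convergence theorem for (2.1) when $S$ is completely continuous and $C$ is bounded. Kim and Xu [10] add projections onto auxiliary convex sets. Weighted summability conditions, which require small steps, are also familiar; see, for example, [11].

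We need four standard or elementary lemmas.

**Lemma 2.1** [5, 6] *If $S$ is asymptotically strictly pseudocontractive, its powers have a common Lipschitz constant. If $x_n\in C$, $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$, then $x\in F(S)$.*

**Lemma 2.2** (Opial; see [12]) *Let $\emptyset\ne F\subset H$. If $\lim\|x_n-p\|$ exists for every $p\in F$ and every weak cluster point of $\{x_n\}$ lies in $F$, then $\{x_n\}$ converges weakly to a point of $F$.*

**Lemma 2.3** *Let $A:C\to H$ be $\alpha$-inverse-strongly monotone and let $B$ be maximal monotone with domain in $C$. For $0<r<2\alpha$, the mapping $\Phi_r=(I+rB)^{-1}(I-rA)$ is nonexpansive on $C$, $F(\Phi_r)=(A+B)^{-1}(0)$, and*
$$\|\Phi_rx-p\|^2\le\|x-p\|^2-\Big(1-\frac r{2\alpha}\Big)\|x-\Phi_rx\|^2,\qquad p\in F(\Phi_r).$$
*Moreover, $\|x-\Phi_rx\|$ is nondecreasing in $r$.*

*Proof* The first two assertions are standard [12]. Put $e=Ax-Ap$. Firm nonexpansiveness of the resolvent gives
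$$\|\Phi_rx-p\|^2\le\|x-p-re\|^2-\|x-\Phi_rx-re\|^2 .$$
Expand, and use $\langle x-p,e\rangle\ge\alpha\|e\|^2$ and $\langle x-\Phi_rx,e\rangle\le\alpha\|e\|^2+\|x-\Phi_rx\|^2/(4\alpha)$. Finally, put $e_r=\|x-\Phi_rx\|$. Monotonicity of $B$ and the Cauchy–Schwarz inequality give $(e_r-e_{r'})(e_r/r-e_{r'}/r')\le0$, so $e_r\le e_{r'}$ for $r\le r'$. □

**Lemma 2.4** *Suppose that all powers of $S$ are $\Lambda$-Lipschitz, $\Lambda\ge1$. For $y,y'\in C$ and integers $j,l\ge1$, $k\ge0$,*
$$\|S^{kl}y-y\|\le2\Lambda^2\big(k\|S^jy-y\|+k\|S^{j+l}y'-y'\|+\|y-y'\|\big).$$

*Proof* We have
$$\|S^{kl}y-y\|\le\Lambda\|S^{kj}y-y\|+\|S^{k(j+l)}y'-y'\|+(\Lambda+1)\|y-y'\|.$$
Now use $\|S^{km}z-z\|\le k\Lambda\|S^mz-z\|$. □

The next lemma is the key estimate. Estimating its left side term by term would give a coefficient of order $n^{\sigma}$ in place of $n^{-\eta}$.

**Lemma 2.5** *Let $0<\sigma<1/7$, $0<t<1$ and $K>0$. There are $\eta>0$ and $n_0$ with the following property. Let $S:C\to C$ be asymptotically nonexpansive with $k_m\le1+Km^{\sigma-1}$ for all $m$, and let $p\in F(S)$. Let $n_0\le n<n'\le2n$ and $x_n,\dots,x_{n'}\in C$. Put*
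$$v_j=S^jx_j-x_j,\qquad h_j=x_{j+1}-x_j-tv_j,$$
$$\mathcal B=\max_{n\le j\le n'}\|x_j-p\|^2+\sum_{j=n}^{n'-1}\big(\|v_j\|^2+n^{10\sigma}\|h_j\|^2\big).$$
*Then*
$$\sum_{j=n}^{n'-1}\big(\|S^jx_j-p\|^2-\|x_j-p\|^2\big)\le n^{-\eta}\mathcal B .$$

The rest of this section proves Lemma 2.5. The case $\mathcal B=0$ is trivial, so by translation and scaling we assume $p=0$ and $\mathcal B=1$. We write $u_j=S^jx_j$. Constants in $\lesssim$ and $O(\cdot)$ depend only on $\sigma,t,K$, and $n$ is taken sufficiently large.

Since $\sigma<1/7$, we can fix $\nu$ and $\lambda$ with
$$\frac{4\sigma}{1-3\sigma}<\nu<\frac{6\sigma}{1-\sigma},\qquad 4\lambda=\min\{\nu(1-3\sigma),\ 10\sigma-\nu(1-\sigma)\}.$$
Then $\nu<1$ and $\sigma<\lambda<1/4$. Put
$$T=n^\nu,\qquad R=\lceil T^{1-\sigma}\log^2n\rceil,\qquad q=\lfloor1/t\rfloor .$$

We first show that $v_j$ varies slowly, although the exponent changes at every step. The proof compares two iterates by expanding each in turn, in the spirit of Baillon and Bruck [13] and Cominetti, Soto and Vaisman [14]. Here the difference of the exponents must be carried as an extra variable.

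**Lemma 2.6** *In this setting, $\displaystyle\sum_{j=n+3R}^{n'-3R}\|v_{j+1}-v_j\|^2\lesssim n^{-4\lambda}$.*

*Proof* We may assume $n'-n\ge6R$. Let $\Delta$ be either $\lceil T^\sigma\rceil$ or $\lceil T^\sigma\rceil+1$, so that $\Delta=o(R)$. Let $\Omega$ be the set of integer pairs $(j,s)$ with
$$n+R\le j\le n'-R,\qquad 3T^\sigma\le s\le T\log^2n .$$
We always write $i=j+\Delta$, $r=i-s$ and $\mu=\mu_s=s^{\sigma-1}+T^{\sigma-1}$. On $\Omega$ we have $\mu\to0$ uniformly, $r\ge T$, $k_s\le1+K\mu$ and $k_r\le1+KT^{\sigma-1}$. Define
$$P_k(j,s)=\|x_{i+k}-S^sx_j\|^2,\qquad Q(j,s)=\|x_j-S^rx_i\|^2,$$
$$Z=P_0+Q+\sum_l\big(\|v_l\|^2+\mu^{-2}\|h_l\|^2\big),$$
where $l$ runs over the indices within distance $q+2$ of $i$ or $j$. For a constant $\Theta\ge1$ to be chosen, put
$$W(j,s)=\exp\Big(-T^{\sigma-1}\operatorname{dist}\big(j,[n+2R,n'-2R]\big)-\Theta(s/T)^\sigma-\Theta s/T\Big),\qquad [G]=\sum_\Omega WG .$$
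Until $\Theta$ is fixed, the implied constants do not depend on it, but the threshold for $n$ may.

*Step 1: error terms.* Lemma 2.4, with $l=1$, gives
$$\|S^sx_j-x_j\|\lesssim s(\|v_j\|+\|v_{j+1}\|)+\|x_{j+1}-x_j\| .$$
Hence
$$\sum_{n\le j\le n'-R}\|x_{j+l}-S^sx_j\|^2\lesssim T^{2\sigma}\qquad(0\le l,s\le6T^\sigma).\tag{2.3}$$
Since $u_j=S^rS^{s-\Delta}x_j$, we also have
$$Q(j,s)\lesssim P_0(j,s-\Delta)+\|v_j\|^2.\tag{2.4}$$

The points of $\Omega$ within distance $2\Delta$ of its boundary contribute $O(T^{3\sigma})$ to $[Z]$. Along the side where $s$ is small, this follows from (2.3), (2.4) and $\mu^{-1}\le s$. Along the other three sides, $W\le e^{-(\log^2n)/2}$ and $Z\lesssim n^2$, and there are at most $n^2$ points.

Put $\mathcal R=[\mu Z]+T^{3\sigma}$. We have $\sum_sW\lesssim T$, $\sum_sW\mu\lesssim T^\sigma$ and $\mu^{-1}\le T^{1-\sigma}$, and $W\mu$ decreases in $s$. Together with (2.3) and (2.4), this yields
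$$\mathcal R\lesssim[\mu P_0]+T^{3\sigma}+T^{2-\sigma}n^{-10\sigma}\lesssim[\mu P_0]+Tn^{-4\lambda}.\tag{2.5}$$

Write $G\approx G'$ if $[G]-[G']=O(\mathcal R)$. Let $e\in\mathbb Z^2$ have entries of size at most $q+1$. Once $T^\sigma\ge\Theta$, we have $W(\cdot+e)=(1+O(\mu))W$. Reindexing and using the boundary estimate, we obtain
$$|G|+|G(\cdot+e)|\lesssim Z\ \text{ on }\Omega\quad\Longrightarrow\quad G(\cdot+e)\approx G.\tag{2.6}$$

*Step 2: an upper bound.* Let $\xi$ be a random variable with values in $\{q,q+1\}$ and mean $1/t$. Put
$$U_1=\|u_i-S^sx_j\|^2-\mathbb EP_\xi(j,s),\qquad U_2=\mathbb E\|u_{j-\xi}-S^rx_i\|^2-Q(j,s).$$
Cancelling the common powers $S^s$ and $S^r$ gives
$$\|u_i-S^sx_j\|^2\le k_sQ(j,s),\qquad\|u_{j-\xi}-S^rx_i\|^2\le k_rP_\xi(j-\xi,s-\Delta-\xi).$$
Thus
$$U_1+U_2\le K\mu Q+\mathbb E\big\{(1+KT^{\sigma-1})P_\xi(j-\xi,s-\Delta-\xi)-P_\xi(j,s)\big\}.\tag{2.7}$$
Since $T^\sigma\le\Delta\le s$, we have $W(j,s+\Delta)\le e^{-\Theta\sigma\mu/2}W(j,s)$. Therefore
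$$(1+KT^{\sigma-1})\,W(j+\xi,s+\Delta+\xi)\le\big(1-\tfrac14\Theta\sigma\mu+O(\mu)\big)W(j,s).$$

Multiply (2.7) by $W$, sum, and reindex the first term in braces. The terms whose argument lies outside $\Omega$ contribute $O(T^{3\sigma})$, as in Step 1. We also have $\frac12P_0-\|x_{i+\xi}-x_i\|^2\le P_\xi\lesssim Z$ and $\Theta[\mu\|x_{i+\xi}-x_i\|^2]\lesssim\Theta T^\sigma\le T^{3\sigma}$. It follows that
$$[U_1+U_2]\le-\tfrac18\Theta\sigma[\mu P_0]+O(\mathcal R).\tag{2.8}$$

*Step 3: a lower bound.* Put
$$\phi_l(z)=\|u_l-z\|^2-\|x_l-z\|^2=\|v_l\|^2+2\langle v_l,x_l-z\rangle .$$
If $l$ occurs in the definition of $Z$ and $\|x_l-z\|^2\lesssim Z$, then $\|h_l\|\le\mu\sqrt Z$ gives
$$\|x_{l+1}-z\|^2-\|x_l-z\|^2=t\phi_l(z)-t(1-t)\|v_l\|^2+O(\mu Z).\tag{2.9}$$
Let $\zeta$ have the law $\mathbb P(\zeta=k)=t\,\mathbb P(\xi>k)$, $0\le k\le q$. Sum (2.9) over $i\le l<i+\xi$ with $z=S^sx_j$, and over $j-\xi\le l<j$ with $z=S^rx_i$. Taking expectations, we get
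$$\begin{aligned}U_1&=\phi_i(S^sx_j)-\mathbb E\phi_{i+\zeta}(S^sx_j)+(1-t)\mathbb E\|v_{i+\zeta}\|^2+O(\mu Z),\\ U_2&=\mathbb E\phi_{j-\xi}(S^rx_i)-\mathbb E\phi_{j-1-\zeta}(S^rx_i)+(1-t)\mathbb E\|v_{j-1-\zeta}\|^2+O(\mu Z).\end{aligned}$$
For $0\le k\le q+1$, apply (2.6) with $e=(-k,0)$ and with $e=(k,k)$. The second shift leaves $r$ unchanged, so
$$\phi_{i+k}(S^sx_j)\approx\phi_i(S^sx_{j-k}),\qquad\phi_{j-k}(S^rx_i)\approx\phi_j(S^rx_{i+k}).$$
Likewise $\|v_{i+k}\|^2\approx\|v_i\|^2$ and $\|v_{j-k}\|^2\approx\|v_j\|^2$.

For $1\le k\le q$, define
$$w_k=\frac{S^sx_{j-k+1}-S^sx_{j-k}}t,\qquad w_k'=\frac{S^rx_{i+k+1}-S^rx_{i+k}}t,$$
$$\gamma_k=t\,\mathbb P(\zeta\ge k),\qquad\gamma_k'=t\,\mathbb P(\xi>k)-\gamma_k .$$
Since $\phi_l(z)-\phi_l(z')=-2\langle v_l,z-z'\rangle$, we obtain
$$U_1+U_2\approx(1-t)\big(\|v_i\|^2+\|v_j\|^2\big)-2\sum_{k=1}^q\big(\gamma_k\langle v_i,w_k\rangle+\gamma_k'\langle v_j,w_k'\rangle\big).\tag{2.10}$$
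Here $\gamma_k'\ge0$, because $\mathbb P(\xi>k)=1$ for $k<q$ and $\gamma_q'=t(1-t)\mathbb P(\xi>q)$. Moreover, $\gamma_1=t(1-t)$, $\sum_k(\gamma_k+\gamma_k')=1-t$, and
$$\|w_k\|^2\le\|v_{j-k}\|^2+O(\mu Z),\qquad\|w_k'\|^2\le\|v_{i+k}\|^2+O(\mu Z).$$
Insert $-2\langle v,w\rangle=\|v-w\|^2-\|v\|^2-\|w\|^2$ in (2.10). The coefficients of $\|v_i\|^2$ and of $\|v_j\|^2$ cancel, and we are left with
$$[U_1+U_2]\ge t(1-t)\big[\|v_{j+\Delta}-w_1\|^2\big]-O(\mathcal R).\tag{2.11}$$

*Step 4: conclusion.* Combine (2.5), (2.8) and (2.11), and fix $\Theta$ large enough to absorb $[\mu P_0]$. Then
$$\big[\|v_{j+\Delta}-w_1\|^2\big]\lesssim Tn^{-4\lambda}.$$
This holds for two consecutive values of $\Delta$, while $w_1$, $W$ and $\Omega$ do not depend on $\Delta$. Also $W\ge e^{-4\Theta}$ for $n+2R\le j\le n'-2R$ and $T\le s\le2T$. The triangle inequality finishes the proof. □

We now compare $\{x_j\}$ with Picard orbits that start slightly closer to the fixed point. Along a Picard orbit, the Lipschitz constant is paid only once. The comparison uses an averaged version of Moreau's envelope (see [12]) and the almost affine behaviour of nearly distance-preserving mappings, familiar from Bruck [15].

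*Proof of Lemma 2.5* Put
$$\varepsilon=Kn^{\sigma-1},\quad L=\lceil n^\lambda\rceil,\quad\theta=n^{-(\sigma+\lambda)/2},\quad\bar\theta=1-\theta,\quad\ell_j=\|u_j\|^2-\|x_j\|^2\le\varepsilon .$$
We shall prove the upper bound
$$\sum_{j=n}^{n'-1}\ell_j\lesssim\frac1{\theta L}+n\varepsilon\theta+\varepsilon(R+L^3).\tag{2.12}$$
This suffices: since $\sigma<\lambda$, $\nu<1$ and $\sigma+3\lambda<1$, each term on the right is bounded by a negative power of $n$. We may assume that $n'-n\ge10(R+L^3)$ and $\sum\ell_j>0$, because otherwise (2.12) is immediate.

*Step 1: the envelope.* For $x\in H$ and $y\in C$, define
$$\varrho(y)=\sup\{\|S^my\|^2:m=0\text{ or }m\ge n\}-\|y\|^2,\qquad\Psi(x,y)=\|y-\bar\theta x\|^2+\theta\varrho(y).$$
Then $0\le\varrho(y)\le\varepsilon\|y\|^2$ and
$$\Psi(x,y)+\theta\bar\theta\|x\|^2=\bar\theta\|x-y\|^2+\theta\big(\|y\|^2+\varrho(y)\big).$$
The last bracket does not increase when $y$ is replaced by $S^ly$ with $l\ge n$. Hence
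$$\Psi(u_l,S^ly)+\theta\bar\theta\ell_l\le\Psi(x_l,y)+\varepsilon\|x_l-y\|^2.\tag{2.13}$$

Put $z_l=\bar\theta x_l$, which lies in $C$ because $0\in C$. Taking $y=z_l$ in (2.13) gives $\|S^lz_l-\bar\theta u_l\|^2\le\theta(2\varepsilon-\ell_l)$. Define $b_l>0$ by
$$b_l^2=\|v_l\|^2+\|h_l\|^2+\theta(2\varepsilon-\ell_l).$$
Then
$$b_l^2\ge\theta\varepsilon,\qquad\sum_{l=n}^{n'-1}b_l^2\lesssim1,\qquad\|S^lz_l-z_l\|+\|x_{l+1}-x_l\|\lesssim b_l .$$
For $n+3R\le j\le j_1:=n'-3R-L-q-2$, put
$$D_j=\Big(L(b_j+b_{j+1}+b_{j+L})+\sum_{l=j}^{j+L}b_l\Big)^2,\qquad g_j=\sum_{l=j}^{j+q+1}\big(\|v_{l+1}-v_l\|+\|h_l\|\big).$$
Minkowski's inequality, Lemma 2.6 and $4\lambda\le10\sigma$ give
$$\sum_jD_j\lesssim L^2,\qquad\sum_jg_j^2\lesssim L^{-4}.\tag{2.14}$$
Every integer $0\le k\le L^2$ has the form $k'L+k''$ with $0\le k',k''\le L$. Lemma 2.4, with $y=z_j$, $y'=z_{j+l}$ and $l\in\{1,L\}$, therefore yields
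$$\|S^kz_j-z_j\|^2\lesssim D_j\qquad(0\le k\le L^2).\tag{2.15}$$

Let $\chi$ be a random integer in $[0,L^2]$ whose probabilities $\pi_k$ are proportional to $\min\{k,L^2-k\}^2$. The normalizing sum has order $L^6$, so
$$\sum_{k\in\mathbb Z}\big(\sqrt{\pi_k}-\sqrt{\pi_{k-1}}\big)^2\lesssim L^{-4}.\tag{2.16}$$
Define the nonnegative, upper semicontinuous function
$$\psi(x)=\inf_{y\in C}\mathbb E\,\Psi(x,S^\chi y).$$
Let $X(\tau)$ and $U(\tau)$ interpolate $x_j$ and $u_j$ linearly between the integers. The choice $y=z_j$ and (2.15) show that
$$\psi(X(\tau))\lesssim D_j\qquad(j\le\tau\le j+1).\tag{2.17}$$

*Step 2: one application of a power.* Fix $\tau\in[j,j+1]$ and $0<\delta\le D_j$. Choose $y\in C$ such that $Y=S^\chi y$ satisfies $\mathbb E\Psi(X(\tau),Y)\le\psi(X(\tau))+\delta$. By (2.17) and $\|S^lz_l-z_l\|\lesssim b_l$,
$$\mathbb E\|Y-z_j\|^2+\mathbb E\|S^jY-z_j\|^2+\mathbb E\|S^{j+1}Y-z_j\|^2\lesssim D_j.\tag{2.18}$$
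Put
$$f=\mathbb E(S^{j+1}Y-S^jY)=\sum_k(\pi_{k-1}-\pi_k)(S^{j+k}y-z_j).$$
Factor $\pi_{k-1}-\pi_k$ as a difference of squares. The Cauchy–Schwarz inequality, (2.16) and (2.18) then give $\|f\|\lesssim L^{-2}\sqrt{D_j}$.

Let $\iota\in\{j,j+1\}$ be independent of $\chi$, with mean $\tau$ and variance $V\le1/4$. Expanding the squares gives
$$\begin{aligned}\mathbb E\Psi(x_\iota,Y)&=\mathbb E\Psi(X(\tau),Y)+V\bar\theta^2\|x_{j+1}-x_j\|^2,\\ \mathbb E\Psi(u_\iota,S^\iota Y)&=\mathbb E\Psi(U(\tau),S^\iota Y)+V\bar\theta^2\|u_{j+1}-u_j\|^2-2V\bar\theta\langle f,u_{j+1}-u_j\rangle .\end{aligned}$$
The vectors $x_{j+1}-x_j$ and $u_{j+1}-u_j$ have norm $O(\sqrt{D_j}/L)$, and their difference has norm at most $g_j$. Also $\mathbb E\|x_\iota-Y\|^2\lesssim\theta^2+D_j$ and $\varepsilon\lesssim L^{-3}$. Thus (2.13), applied with $l=\iota$ at the point $Y$, gives
$$\mathbb E\Psi(U(\tau),S^\iota Y)+\theta\bar\theta\,\mathbb E\ell_\iota\le\psi(X(\tau))+\delta+O\big(\varepsilon\theta^2+L^{-3}D_j+g_j\sqrt{D_j}\big).\tag{2.19}$$

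Next,
$$X(\tau+1/t)-U(\tau)=\int_\tau^{\tau+1/t}\big(tv_{\lfloor s\rfloor}+h_{\lfloor s\rfloor}\big)\,ds-\mathbb Ev_\iota$$
has norm $O(g_j)$. For each value of $\iota$, the variable $S^\iota Y=S^\chi(S^\iota y)$ is admissible in the definition of $\psi$. So (2.18) gives
$$\psi(X(\tau+1/t))\le\mathbb E\Psi(U(\tau),S^\iota Y)+O\big(g_j\sqrt{D_j}+g_j^2\big).$$
Combine this with (2.19), use $g_j\sqrt{D_j}\le L^3g_j^2+L^{-3}D_j$, and let $\delta\to0$. We obtain
$$\theta\bar\theta\,\mathbb E\ell_\iota\le\psi(X(\tau))-\psi(X(\tau+1/t))+O\big(\varepsilon\theta^2+L^{-3}D_j+L^3g_j^2\big).\tag{2.20}$$

*Step 3: summation.* By (2.14), some integer $j_0\in[n+3R,n+3R+L^3]$ satisfies $\sum_{j=j_0}^{j_0+q}D_j\lesssim L^{-1}$. Integrate (2.20) over $[j_0,j_1]$. Since $\psi\ge0$, the terms containing $\psi$ contribute at most
$$\int_{j_0}^{j_0+1/t}\psi(X(\tau))\,d\tau\lesssim L^{-1}.$$
Using (2.14) once more, we get
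$$\theta\bar\theta\sum_{j=j_0}^{j_1-1}\frac{\ell_j+\ell_{j+1}}2\lesssim L^{-1}+n\varepsilon\theta^2 .$$
The omitted terms of $\sum_{j=n}^{n'-1}\ell_j$ have total weight $O(R+L^3)$, and each $\ell_j$ is at most $\varepsilon$. This proves (2.12). □

## 3 Main results

**Theorem 3.1** *Let $N\ge2$, and let $S:C\to C$ be asymptotically strictly pseudocontractive with constant $\kappa$ and sequence $\{k_n\}$. For $2\le m\le N$, let $A_m:C\to H$ be $\alpha_m$-inverse-strongly monotone and let $B_m$ be maximal monotone with domain in $C$. Suppose that*
$$\mathcal F=F(S)\cap\bigcap_{m=2}^N(A_m+B_m)^{-1}(0)\ne\emptyset .$$
*Let $\{x_n\}$ be generated by (2.2), where $\alpha_{n,m}\ge0$ and $\sum_{m=1}^N\alpha_{n,m}=1$. Put $\omega_n=1-\alpha_{n,1}$. Assume that there are positive constants $a,b,c,d$ such that, for all $n$ and all $m\ge2$,*

(a) *$\alpha_{n+1,1}\ge a\alpha_{n,1}$, $\ \alpha_{n,m}\ge a\omega_n$, and $\sum_n\alpha_{n,1}=\sum_n\omega_n=\infty$;*

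(b) *$\kappa\le\beta_n\le b<1$ and $\beta_n-\kappa+\omega_n\ge a$;*

(c) *$c\le r_{n,m}\le d<2\alpha_m$.*

*Assume also one of the following conditions:*

(d1) *$\kappa=0$, and for some $\sigma\in(0,1/10]$ and $\beta\in(0,1)$,*
$$k_n-1=O(n^{\sigma-1}),\qquad\omega_n=O(n^{-10\sigma}),\qquad\beta_n-\beta=O(n^{-5\sigma});$$

(d2) *$\sum_n\alpha_{n,1}(k_n-1)<\infty$.*

*Then $\{x_n\}$ converges weakly to a point of $\mathcal F$.*

The hypotheses of [1, Theorem 3.1] imply (a)–(c) and (d2). The essential new case is (d1). There the coefficient of $S^nx_n$ tends to $1-\beta>0$, and the series in (d2) may diverge.

*Proof* Let $z_{n,m}=(I+r_{n,m}B_m)^{-1}(x_n-r_{n,m}A_mx_n)$, and put
$$v_n=S^nx_n-x_n,\qquad e_n=\max_{m\ge2}\|z_{n,m}-x_n\|,$$
$$t_n=\alpha_{n,1}(1-\beta_n),\qquad E_n=\alpha_{n,1}\|v_n\|^2+\omega_ne_n^2 .$$
For $p\in F(S)$, put
$$\ell_n(p)=\|S^nx_n-p\|^2-\|x_n-p\|^2-\kappa\|v_n\|^2\le(k_n-1)\|x_n-p\|^2.\tag{3.1}$$

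*Step 1: a descent inequality.* For $p\in F(S)$,
$$\|y_n-p\|^2=\|x_n-p\|^2+(1-\beta_n)\ell_n(p)-(1-\beta_n)(\beta_n-\kappa)\|v_n\|^2.\tag{3.2}$$
The variance identity for a convex combination gives
$$\|x_{n+1}-p\|^2\le\alpha_{n,1}\|y_n-p\|^2+\sum_{m\ge2}\alpha_{n,m}\big(\|z_{n,m}-p\|^2-\alpha_{n,1}\|y_n-z_{n,m}\|^2\big).$$
Moreover, $(1-b)^2\|v_n\|^2\le2\|y_n-z_{n,m}\|^2+2\|z_{n,m}-x_n\|^2$. By Lemma 2.3 and (a)–(c), there is therefore $c_0>0$ with
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2+t_n\ell_n(p)-c_0E_n\qquad(p\in\mathcal F).\tag{3.3}$$

*Step 2: the accumulated expansion.* We claim that there are nonnegative numbers $\vartheta_n\to0$ such that, for $p\in F(S)$, large $n$ and all $n'>n$,
$$\sum_{j=n}^{n'-1}t_j\ell_j(p)\le\vartheta_n\Big(\max_{n\le j\le n'}\|x_j-p\|^2+\sum_{j=n}^{n'-1}E_j\Big).\tag{3.4}$$
Under (d2), this follows from (3.1).

Under (d1), put $t=1-\beta$ and first let $n'\le2n$. For $j\ge n$ we have $t_j-t=O(n^{-5\sigma})$, and
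$$h_j:=x_{j+1}-x_j-tv_j=(t_j-t)v_j+\sum_{m\ge2}\alpha_{j,m}(z_{j,m}-x_j).$$
Since $\alpha_{j,1}\to1$ and $\omega_j=O(n^{-10\sigma})$, it follows that $\|v_j\|^2+n^{10\sigma}\|h_j\|^2=O(E_j)$. So the quantity $\mathcal B$ of Lemma 2.5 is at most a constant times the bracket in (3.4). With $t_*=\min_{n\le j<n'}t_j$, Lemma 2.5 and (3.1) give
$$\sum_jt_j\ell_j(p)=t_*\sum_j\ell_j(p)+\sum_j(t_j-t_*)\ell_j(p)\le\big(n^{-\eta}+O(n^{-4\sigma})\big)\mathcal B .$$
For general $n'$, split the sum at $2n,4n,8n,\dots$. The resulting coefficients form geometric series, and (3.4) follows.

*Step 3: boundedness and residuals.* Let $p\in\mathcal F$, and take $n$ large with $\vartheta_n\le\frac12\min\{1,c_0\}$. By (3.3) and (3.4),
$$\|x_{n'}-p\|^2+\frac{c_0}2\sum_{j=n}^{n'-1}E_j\le\|x_n-p\|^2+\vartheta_n\max_{n\le j\le n'}\|x_j-p\|^2\qquad(n'>n).$$
Hence $\sup_{j\ge n}\|x_j-p\|^2\le\|x_n-p\|^2/(1-\vartheta_n)$. Consequently $\{x_n\}$ is bounded, $\lim\|x_n-p\|$ exists, and $\sum E_n<\infty$.

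Introduce the notation
$$F_1=F(S),\qquad\lambda_{n,1}=\alpha_{n,1},\qquad\delta_{n,1}=\|v_n\|+\|Sx_n-x_n\|,$$
$$F_2=\bigcap_{m\ge2}(A_m+B_m)^{-1}(0),\qquad\lambda_{n,2}=\omega_n,\qquad\delta_{n,2}=e_n .$$
By convexity, $\|x_{n+1}-x_n\|^2\le E_n\to0$. Lemmas 2.1 and 2.4 bound $\|Sx_n-x_n\|$ by a constant times $\|v_n\|+\|v_{n+1}\|+\|x_{n+1}-x_n\|$. Using $\alpha_{n,1}\le\alpha_{n+1,1}/a$, we get
$$\sum_n\big(\lambda_{n,1}\delta_{n,1}^2+\lambda_{n,2}\delta_{n,2}^2\big)<\infty.\tag{3.5}$$
For $i=1,2$ we also have
$$x_{n_k}\rightharpoonup u,\quad\delta_{n_k,i}\to0\quad\Longrightarrow\quad u\in F_i.\tag{3.6}$$
For $i=1$ this is Lemma 2.1. For $i=2$, Lemma 2.3 reduces the step sizes to $c$, and Lemma 2.1 applies to the resulting nonexpansive mappings.

*Step 4: weak cluster points.* We adapt the switching argument for products of two mappings; compare Dye and Reich [16]. Let $\{i,i'\}=\{1,2\}$ and $u\in F_i$. There is a constant $M$ such that, uniformly in $n'\ge n$,
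$$\|x_{n'}-u\|^2\le\|x_n-u\|^2+M\sum_{j=n}^{n'-1}\lambda_{j,i'}\delta_{j,i'}+o(1)\qquad(n\to\infty).\tag{3.7}$$
Indeed, for $i=1$, convexity, boundedness and (3.2) bound the $j$th increment of the squared distance by $t_j\ell_j(u)+M\omega_je_j$, and (3.4) applies. For $i=2$, the increment is at most $M\alpha_{j,1}\|v_j\|$, since $\|z_{j,m}-u\|\le\|x_j-u\|$.

Now let $x_{n_k}\rightharpoonup u$ be any weakly convergent subsequence. Choose positive numbers $\epsilon_k\to0$ such that $\epsilon_k^2$ bounds the tail of (3.5) starting at $n_k$. Since $\lambda_{j,1}+\lambda_{j,2}=1$,
$$\min\{\delta_{j,1},\delta_{j,2}\}\le\epsilon_k\qquad(j\ge n_k).$$
After passing to a subsequence, $\delta_{n_k,i}\le\epsilon_k$ for a fixed $i$, so $u\in F_i$.

Let $m_k$ be the first $j\ge n_k$ with $\delta_{j,i'}\le\epsilon_k$. It exists by (3.5), because $\sum_j\lambda_{j,i'}=\infty$. By minimality, $\delta_{j,i}\le\epsilon_k$ for $j=\max\{n_k,m_k-1\}$, and
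$$\sum_{j=n_k}^{m_k-1}\lambda_{j,i'}\delta_{j,i'}\le\epsilon_k^{-1}\sum_{j\ge n_k}\lambda_{j,i'}\delta_{j,i'}^2\le\epsilon_k .$$
Pass to a further subsequence with $x_{m_k}\rightharpoonup z$. By (3.6) and $x_{n+1}-x_n\to0$, we have $z\in F_1\cap F_2=\mathcal F$. Since $\lim\|x_n-z\|$ exists,
$$\|x_{m_k}-u\|^2-\|x_{n_k}-u\|^2=\|x_{m_k}-z\|^2-\|x_{n_k}-z\|^2+2\langle x_{m_k}-x_{n_k},z-u\rangle\to2\|z-u\|^2 .$$
By (3.7), this limit is nonpositive. Thus $u=z\in\mathcal F$, and Lemma 2.2 completes the proof. □

Without forward-backward steps, the whole range $\sigma<1/7$ of Lemma 2.5 is available.

**Corollary 3.2** *Let $S:C\to C$ be asymptotically nonexpansive with $F(S)\ne\emptyset$. Suppose that $k_n-1=O(n^{-s})$ for some $s>6/7$, or that $\sum(k_n-1)^\rho<\infty$ for some $0<\rho<7/6$. Then, for every $\beta\in(0,1)$ and $x_1\in C$, the sequence*
$$x_{n+1}=\beta x_n+(1-\beta)S^nx_n$$
*converges weakly to a fixed point of $S$, and $\sum\|x_n-Sx_n\|^2<\infty$.*

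*Proof* In the second case, averaging over $1\le m<n$ gives an $m$ with $(k_m-1)^\rho+(k_{n-m}-1)^\rho=O(1/n)$. Since $S^n=S^mS^{n-m}$, we may replace $k_n$ by $k_mk_{n-m}=1+O(n^{-1/\rho})$. So in both cases we may assume $k_n-1=O(n^{\sigma-1})$ with $0<\sigma<1/7$.

Take $N=2$, $A_2=0$, $B_2$ the normal cone operator of $C$, and $\alpha_{n,1}=1$. Steps 1–3 above do not use $\sum\omega_n=\infty$, and they hold for every $\sigma<1/7$. Hence $\lim\|x_n-p\|$ exists for each $p\in F(S)$, and $\sum\|x_n-Sx_n\|^2<\infty$. Apply Lemmas 2.1 and 2.2. □

For variational inequalities, write $\mathrm{VI}(C,A)=\{x\in C:\langle Ax,y-x\rangle\ge0\text{ for all }y\in C\}$, and let $P_C$ be the metric projection.

**Corollary 3.3** *Let $0<\gamma\le1$, and let $S:C\to C$ be asymptotically nonexpansive with $k_n-1=O(n^{\gamma/10-1})$. For $2\le m\le N$, let $A_m:C\to H$ be $\alpha_m$-inverse-strongly monotone, and suppose that $\mathcal F=F(S)\cap\bigcap_m\mathrm{VI}(C,A_m)\ne\emptyset$. Let $\beta\in(0,1)$ and $\omega_n=(n+1)^{-\gamma}$, and let $r_{n,m}$ satisfy* (c). *Then, for every $x_1\in C$, the sequence*
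$$x_{n+1}=(1-\omega_n)\big(\beta x_n+(1-\beta)S^nx_n\big)+\frac{\omega_n}{N-1}\sum_{m=2}^NP_C(x_n-r_{n,m}A_mx_n)$$
*converges weakly to a point of $\mathcal F$. In particular, if $k_n-1=O(1/n)$, every $\gamma\in(0,1]$ is admissible.*

*Proof* Apply Theorem 3.1 with $\sigma=\gamma/10$ and each $B_m$ equal to the normal cone operator of $C$, whose resolvents are $P_C$. □

Finally, we show that the decay of $\omega_n$ cannot be deleted from (d1).

**Proposition 3.4** *Let $\{k_n\}$ be nonincreasing with limit $1$ and $\sum(k_n-1)=\infty$. There are data for (2.2) with this sequence, with $C=H=\ell^2\times\ell^2$, $N=4$, $\kappa=0$, $0\in\mathcal F$, and*
$$\beta_n=\alpha_{n,1}=\tfrac12,\qquad\alpha_{n,m}\ge\tfrac18,\qquad r_{n,m}=\alpha_m=1,$$
*for which $\{x_n\}$ is unbounded.*

*Proof* Write $x=(f,g)$, with coordinates indexed by $l\ge3$. Define $s_l>0$ by
$$20s_l^2=\min\{k_{8^{l+3}}-1,\ 8^{-l}\}.$$
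Cauchy condensation gives $\sum8^ls_l^2=\infty$. On the $l$th pair of coordinates, let $S$ act as $\lambda_l\Pi_l$, where
$$\Pi_l(f_l,g_l)=\big((1+s_l^2)f_l-s_lg_l\big)(1,s_l),\qquad\lambda_l=\exp(-2s_l^28^{-l-3}).$$
Then $\Pi_l^2=\Pi_l$ and $\|\Pi_l\|^2\le e^{4s_l^2}\le k_{8^{l+3}}$. Also $\lambda_l^n\|\Pi_l\|\le1$ for $n\ge8^{l+3}$. Hence $\|S^n\|^2\le k_n$ for all $n$.

Let $\{\mathbf e_l\}$ be the standard basis of $\ell^2$, and put $D\mathbf e_l=16^{2-l}\mathbf e_l$. For $i=0,1$, define the skew operator $K_i$ by
$$K_i\mathbf e_l=4^{-l}\mathbf e_{l+1},\qquad K_i\mathbf e_{l+1}=-4^{-l}\mathbf e_l\qquad(l\equiv i\bmod2),$$
with $K_0\mathbf e_3=0$. Let $A_2,A_3,A_4$ act on $f$ as $D-K_0$, $D-K_1$, $D+K_0+K_1$, and as zero on $g$. Then $\langle A_mx,x\rangle=\langle Df,f\rangle$ and $\|A_mx\|\le\frac34\langle Df,f\rangle^{1/2}$, so $A_m$ is $1$-inverse-strongly monotone. Let each $B_m$ be the normal cone operator of $\ell^2\times\{0\}$.

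Fix a large $l_0$ and start at $x_1=(\mathbf e_{l_0},0)$. For $l\ge l_0$, call the last $\lfloor4\pi4^l\rfloor$ steps of the stage $8^l\le n<8^{l+1}$ *active*. Call all other steps *idle*. At idle steps take $\alpha_{n,2}=\alpha_{n,3}=\alpha_{n,4}=1/6$. At active steps take $\alpha_{n,2+i}=1/4$, where $i\equiv l\bmod 2$, and let the other two weights be $1/8$. The iteration becomes
$$x_{n+1}=\tfrac14x_n+\tfrac14S^nx_n+\big(\tfrac12(I-D)f+\varsigma K_if,\ 0\big),\qquad x_n=(f,g),$$
with $\varsigma=0$ at idle steps and $\varsigma=1/8$ at active steps. Primes will denote updated coordinates. Direct substitution gives
$$|f_l|\le\Gamma,\quad|g_l|\le\tfrac12s_l\Gamma\quad\Longrightarrow\quad|g_l'|\le\tfrac25s_l\Gamma.\tag{3.8}$$

Call block $l$ *good* if $f_l>0$ and $|g_l|\le s_lf_l/2$. For $n\le8^{l+1}$ we have $\lambda_l^n\ge1-s_l^2/32$. At such an idle step, a good block satisfies
$$f_l'\ge(1+s_l^2/10-16^{2-l})f_l,$$
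and it stays good by (3.8). In particular, block $l_0$ is good at the start of stage $l_0$.

Suppose that, when the active steps of stage $l$ begin, block $l$ is good with $f_l=\Gamma_0$ and all later blocks vanish. During these steps, blocks $l$ and $l+1$ interact only with each other. Induction using (3.8), with $\Gamma=1.1\,\Gamma_0$, shows that each step rotates $(f_l,f_{l+1})$ through the angle $4^{-l}/8$, with error $O(8^{-l})\Gamma_0$. The total angle is $\pi/2+O(4^{-l})$ and the total error is $O(2^{-l})\Gamma_0$, with absolute constants. At the end of the stage, therefore,
$$f_{l+1}\ge(1-O(2^{-l}))\Gamma_0,\qquad|g_{l+1}|\le0.44\,s_{l+1}\Gamma_0 .$$
For large $l_0$, block $l+1$ is then good, and all later blocks vanish.

Stage $l$ has between $5\cdot8^l$ and $7\cdot8^l$ idle steps. So it multiplies the leading $f$-coordinate by at least $\exp\big(\frac148^ls_l^2-O(2^{-l})\big)$. The product of these factors diverges. □

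**Remark 3.5** For $k_n=1+1/n$, the mapping $S$ of Proposition 3.4 satisfies the hypothesis on $S$ in (d1). It admits no sequence of constants with $\sum(k_n-1)<\infty$, since (d2) would then give convergence. Thus (d1) cannot be reduced to the summable case by a better choice of $\{k_n\}$.

We do not claim that the exponents $6/7$ and $10\sigma$ are optimal. The argument for (d1) does not cover $\kappa>0$ or arbitrarily oscillating $\beta_n$.
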